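# Stability of the Expected Utility Theorem under Contaminated Comparisons of Random Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility preference robust optimization (PRO) turns answers to pairwise comparisons into linear conditions on a utility function, and so presupposes that such a function exists. The classical representation theorem gives no guarantee once a small fraction of the answers violates its axioms. We prove a version which tolerates such violations. Each question compares two equiprobable lotteries whose $k$ outcomes are drawn independently from an arbitrary distribution on an arbitrary outcome space. For every $\delta>0$ there are constants $\epsilon_0>0$ and $K$, depending only on $\delta$, with the following property. If the strong independence axiom fails with probability at most $\epsilon_0$ in each of at most $K$ specified three-question tests, then a single utility function predicts all but a fraction $\delta$ of the answers. For $k\ge K$, one test with 50–50 mixtures suffices. No transitivity, continuity, monotonicity or error model is assumed. The constants are not effective. We also give a Hölder-type error bound for an explicit utility function, which is informative when $k$ is large and no outcomes are individually decisive, and we show that no Hölder bound holds in general.

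**keywords** Expected utility; independence axiom; data contamination; error bounds; moment-type conditions; property testing

## 1 Introduction

The theorem of Von Neumann and Morgenstern (1947) represents a preference by an expected utility when certain axioms hold without exception. Preference robust optimization rests on this theorem. Armbruster and Delage (2015) and Hu and Mehrotra (2015) read each elicited comparison as a linear inequality on the unknown utility function and optimize against the worst solution of the resulting system.

Guo and Xu (2021) study the reliability of this system. Under Slater's condition they prove a Hoffman lemma, which bounds the distance from a utility function to the ambiguity set by the residual of the inequalities. They apply it to contaminated elicitation data, in particular to comparisons between equiprobable lotteries formed from independent samples. Their analysis starts from a true utility function, and they close by noting that the independence axiom may fail in practice. This raises a question one level above their lemma: does a small residual in the *axiom* imply a small distance to *expected utility behaviour*?

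Elicitation models with response errors, such as those of Bertsimas and O'Hair (2013) and Chen and Liu (2026), also posit an underlying utility function. Echenique et al. (2023) measure the distance from a given set of budget choices to expected utility. Chambers and Echenique (2025) derive approximate representations when every instance of an axiom holds up to a small error. Contamination is different, since most instances hold exactly and nothing is known about the others. There is also a classical obstacle. On finite structures, an additive representation requires cancellation conditions of unbounded length (Scott and Suppes (1958); Kraft et al. (1959); Scott (1964)).

Results of the type we seek are known for linearity (Blum et al. (1993)) and for Arrow's theorem (Kalai (2002); Mossel (2012)). The closest mathematical work concerns halfspaces. Matulef et al. (2010) test them with a dimension-free number of queries on the discrete cube and in Gaussian space. Mossel and Neeman (2015) and Eldan (2015) prove that sets which nearly attain Borell's (1985) Gaussian inequality are close to halfspaces, and the former paper also treats low-influence functions on the cube. On a general outcome space there need not be a Gaussian limit. Rare outcomes may decide the answer, and heavy-tailed and lexicographic preferences satisfy independence exactly.

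In this paper we answer the question for random equiprobable lotteries on any outcome space. The contributions are as follows.

First, we prove that rare violations of strong independence force closeness to expected utility (Theorem 5.1). The constants do not depend on the outcome space, the sampling distribution or the size of the lotteries. Consequently a bounded number of questions suffices to check the premise of the PRO model on this population of lotteries (Corollary 5.1). To our knowledge, no such distribution-free result was previously available. Second, we show that an explicit utility function, the win rate of an outcome, satisfies a Hölder-type bound in terms of the violation probability, a Lyapunov quantity and $1/k$ (Theorem 4.1). Third, we show that the Lyapunov quantity cannot be dropped, and that no fixed finite list of our tests suffices for two-outcome lotteries (Proposition 5.1). Finally, we bound the residual of the win-rate utility in moment-type conditions arising from other lotteries (Proposition 6.1).

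Three ideas come from the theory of threshold functions: the parameters of Chow (1961), the trades of Taylor and Zwicker (1992), and the separation of large and small coordinates as in Servedio (2007).

The paper is organized as follows. Section 2 sets up the model. Section 3 reduces the answers to win rates. Section 4 derives the Hölder-type bound, and Section 5 proves the stability theorem. Section 6 treats general moment-type conditions and Section 7 concludes.

## 2 Random comparisons and the independence test

Let $(S,\sigma)$ be a probability space of outcomes. A vector $x\in S^k$ is the lottery which pays each $x_i$ with probability $1/k$. A *question* of size $k$ is a pair $q=(x,y)$ of such lotteries, and its *mirror* is $\bar q=(y,x)$. In a *random question*, all $2k$ outcomes are independent with law $\sigma$. For $u:S\to\mathbb R$, put
$$U_u(q):=\sum_{i=1}^k u(x_i)-\sum_{i=1}^k u(y_i).$$

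**Definition 2.1 (Response rule)** *A response rule is a family of measurable functions $c_k:S^k\times S^k\to[-1,1]$, $k\ge1$, which are invariant under permutations of $x$ and of $y$ and satisfy $c_k(\bar q)=-c_k(q)$. The answer $A(q)$ equals $1$ (the first lottery is chosen) with probability $(1+c_k(q))/2$, and $-1$ otherwise. Given the questions, the answers are independent.*

For questions $q=(x,y)$ and $q'=(x',y')$ of sizes $k$ and $l$, let $q\oplus q':=((x,x'),(y,y'))$. This compares a mixture of $x$ and $x'$ with the same mixture of $y$ and $y'$. The strong independence axiom (Samuelson (1952)) requires that a common answer to $q$ and $q'$ is also the answer to $q\oplus q'$.

**Definition 2.2 (Residual and distance)** *For independent random questions $q,q'$ of sizes $k,l$, let*
$$\epsilon(k,l):=\mathbb P\big(A(q)=A(q')\ne A(q\oplus q')\big),\qquad \mathrm{err}_k(u):=\mathbb P\big(A(q)U_u(q)\le0\big).$$
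*Let $\mathrm{dist}_k$ be the infimum of $\mathrm{err}_k(u)$ over bounded measurable $u$.*

Ties count as errors, so a constant utility function explains nothing.

**Example 2.1** *Suppose that the decision maker follows a utility function $u$, except on an arbitrary fraction $\alpha$ of the questions of each size, so that $\mathrm{err}_l(u)\le\alpha$ for all $l$. Since $U_u(q\oplus q')=U_u(q)+U_u(q')$, every residual is at most $3\alpha$.*

Our aim is the converse. We use the *win-rate utility* $w$ and two associated quantities:
$$w(s):=\mathbb E[c_k(q)\mid x_1=s],\qquad v:=2k\,\mathbb E_\sigma[w^2],\qquad \tau:=k\,\mathbb E_\sigma|w|^3 .$$
By the mirror symmetry, $c_k$ and $w$ have mean zero. The function $U_w$ is the orthogonal projection of $c_k$ onto the sums of functions of single outcomes. Hence
$$v=\mathbb E[U_w^2]=\mathbb E[c_kU_w]\le1. \tag{2.1}$$

Throughout, $C$ denotes an absolute constant which may change from line to line. In Sections 3, 4 and 6 we write $f:=c_k$ and $\epsilon:=\epsilon(k,k)$.

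## 3 Approximation of the response rule

### 3.1 Exchanging outcomes between questions

Fix a set of positions in a question. Let $t$ denote the outcomes in these positions and $z$ the remaining outcomes. Put $f_t:=f(t,\cdot)$ and $D(t):=\mathbb E[f\mid t]$.

**Lemma 3.1** *The following assertions hold.*

*(i) $\mathbb E[1-|f|]\le2\sqrt\epsilon$.*

*(ii) If $(t,z)$ and $(t',z')$ are independent random questions, then*
$$\mathbb E\big[(f_t(z)-f_{t'}(z))_+\,(f_{t'}(z')-f_t(z'))_+\big]\le8\epsilon .$$

*(iii) If $(t,\tilde t)$ is any coupling of two copies of $t$, independent of $z$, then*
$$\mathbb E|f_t(z)-f_{\tilde t}(z)|\le\mathbb E|D(t)-D(\tilde t)|+C\epsilon^{1/6}.$$

**Proof.** Part (i). Given $q,q'$, each of the answer pairs $(1,1)$ and $(-1,-1)$ has probability at least $(1-|f(q)|)(1-|f(q')|)/4$. One of them conflicts with $A(q\oplus q')$. Take expectations.

Part (ii). Let $a,b$ be the two factors. The questions $(t,z),(t',z')$ are both answered $1$ with probability at least $ab/4$. The questions $(t',z),(t,z')$ are both answered $-1$ with probability at least $ab/4$. The two pairs have the same concatenation up to permutations, so their violation probabilities sum to at least $ab/4$. Each pair consists of two independent random questions, whence $\mathbb E[ab]/4\le2\epsilon$.

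Part (iii). Let $\|\cdot\|$ be the $L^1$ norm in $z$, and put
$$e(t,t'):=\|f_t-f_{t'}\|-|D(t)-D(t')|=2\min\{\|(f_t-f_{t'})_+\|,\|(f_{t'}-f_t)_+\|\}\le2 .$$
By (ii), $\mathbb E[e]\le2\sqrt{8\epsilon}\le6\sqrt\epsilon$ for independent arguments.

Divide $[-1,1]$ into $N$ equal intervals and classify $t$ by the interval containing $D(t)$. Given $(t,\tilde t)$, draw $t'$ from the class of $t$ and $t''$ from the class of $\tilde t$, independently. Then
$$\|f_t-f_{\tilde t}\|\le|D(t)-D(\tilde t)|+8/N+e(t,t')+e(t',t'')+e(\tilde t,t'').$$
Consider any of these three pairs. Its second member lies in a class of mass less than $N^{-2}$ with probability at most $1/N$. Off this event, the pair has density at most $N^2$ with respect to an independent pair. Each $e$-term therefore has mean at most $2/N+6N^2\sqrt\epsilon$. Take $N=\lceil\epsilon^{-1/6}\rceil$, or let $N\to\infty$ if $\epsilon=0$. $\square$

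### 3.2 Reduction to win rates

A *block* of size $b$ consists of $b$ positions in each of the two lotteries. We need the following standard estimates, whose proofs are in the appendix.

**Lemma 3.2** *Let $p=3/2$.*

*(i) Martingale differences satisfy $\mathbb E|\sum_id_i|^p\le C\sum_i\mathbb E|d_i|^p$.*

*(ii) Let $h$ be a symmetric function of iid variables $Y_1,\dots,Y_m$, and let $h_1:=\mathbb E[h\mid Y_1]-\mathbb E h$. Then $\mathbb E[h_1^2]\le\mathrm{Var}(h)/m$ and $\|h_1\|_p\le Cm^{-1/2}\|h\|_p$.*

*(iii) If $t$ is a block of size $b$, then $\|D(t)\|_2\le\sqrt{b/k}$ and $\|D(t)-U_w(t)\|_2\le b/k$.*

**Proposition 3.1** *Let $m\ge2$ and $r=m^2$. Let $t_1,\dots,t_r$ be disjoint blocks of size $b$, and put $\lambda:=1-rb/k$. Partition $\mathbb R$ into intervals of length $1/r$, and let $J_i$ be the interval containing $U_w(t_i)$. Then*
$$\mathbb E\big|f-\mathbb E[f\mid J_1,\dots,J_r]\big|\le C\big(m^{-1/6}+m^2\epsilon^{1/6}+\sqrt\lambda\big). \tag{3.1}$$

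**Proof.** We may assume $\epsilon^{1/6}\le1/r$. Independently for each $i$, let $\tilde t_i$ be a conditionally independent copy of $t_i$ given $J_i$.

Consider first one block, and put $\Delta:=f_{t_1}-f_{\tilde t_1}$. Lemma 3.2 (iii) gives $\|D(t_1)-D(\tilde t_1)\|_2\le3/r$. Since $|\Delta|\le2$, Lemma 3.1 (iii) gives $\mathbb E|\Delta|^p\le C/r$.

Consider next a group of $m$ blocks. Let $H:=\mathbb E[f\mid t_1,\dots,t_m]$, and let $H^{(i)}$ be $H$ with $\tilde t_i$ in place of $t_i$. Then
$$H-H^{(1)}=\mathbb E[\Delta\mid t_1,\tilde t_1,t_2,\dots,t_m].$$
The blocks $t_2,\dots,t_r$ form $m+1$ sets of $m-1$ blocks, and $\Delta$ is symmetric in these sets. Applying Lemma 3.2 (ii) conditionally on $(t_1,\tilde t_1)$, we obtain
$$\mathbb E|H-H^{(1)}|^p\le C\big(r^{-p}+m^{-p/2}r^{-1}\big)\le Cm^{-11/4}.$$
Condition on $J_1,\dots,J_m$ and reveal $t_1,\dots,t_m$ in turn. The $i$th martingale difference of $H$ is a conditional expectation of $H-H^{(i)}$. By Lemma 3.2 (i),
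$$\|H-\mathbb E[H\mid J_1,\dots,J_m]\|_p\le C(m\cdot m^{-11/4})^{1/p}=Cm^{-7/6}.$$
By Lemma 3.1 (iii), replacing the whole group by its copies changes $f$ by at most $C(m^{-7/6}+\epsilon^{1/6})$ in mean.

Replace the $m$ groups one after another, and then redraw the positions outside the blocks. By Lemmas 3.1 (iii) and 3.2 (iii), the last step costs at most $2\sqrt\lambda+C\epsilon^{1/6}$. The result is a conditionally independent copy of the question given $J_1,\dots,J_r$. Jensen's inequality now gives (3.1). $\square$

The exponent $p<2$ is essential here. With $p=2$, each of the $m$ groups would cost $1/m$ and the estimate would be vacuous.

## 4 Error bound for the win-rate utility

We use two known results.

* (Goldstein (2010)) A sum of independent centred variables $Y_i$ with total variance $s^2$ is within Kantorovich distance $s^{-2}\sum_i\mathbb E|Y_i|^3$ of $N(0,s^2)$. The distance is also at most $2s$, and hence at most $C(\sum_i\mathbb E|Y_i|^3)^{1/3}$.
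* (Borell (1985)) Let $G,G'$ be nondegenerate, identically distributed and jointly normal, with correlation $\rho\ge0$. If $\varphi:\mathbb R\to[-1,1]$ and $\mathbb E\varphi(G)=0$, then $\mathbb E[\varphi(G)\varphi(G')]\le1-\frac2\pi\arccos\rho$.

**Theorem 4.1 (Hölder-type error bound)** *There are absolute constants $C,\gamma>0$ such that, for every $(S,\sigma)$, every $k$ and every response rule,*
$$\mathrm{err}_k(w)\le C\big(\epsilon(k,k)+\tau+1/k\big)^\gamma .$$

**Proof.** Put $\beta:=\epsilon+\tau+1/k$, $m:=\lceil\beta^{-1/37}\rceil$, $r:=m^2$ and $\eta:=\beta^{1/222}$. We may assume that $\beta$ is smaller than any given absolute constant. Then $r^2\le k$, $1/r\le\eta$ and
$$m^{-1/6}+m^2\epsilon^{1/6}+r/\sqrt k+r^3\tau^{1/3}\le C\eta .$$

*Step 1.* Arrange $r^2$ disjoint blocks $t_{ij}$ of size $\lfloor k/r^2\rfloor$ in an $r\times r$ array. The unused fraction is $\lambda\le r^2/k$. Independently for each block, couple $t_{ij}$ with a centred normal variable $G_{ij}$ which has the variance of $U_w(t_{ij})$ and satisfies $\mathbb E|U_w(t_{ij})-G_{ij}|\le C\tau^{1/3}$. The total $G:=\sum G_{ij}$ has variance $(1-\lambda)v$, and
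$$\mathbb E|U_w(q)-G|\le C\eta. \tag{4.1}$$

Take a grid of mesh $1/r$ with a uniformly random offset. The probability that it separates some row or column sum of $(U_w(t_{ij}))$ from the corresponding sum of $(G_{ij})$ is at most $Cr^3\tau^{1/3}$. Fix an offset for which this bound holds. By Proposition 3.1, $f$ is within $C\eta$ in $L^1$ of a $[-1,1]$-valued function $R$ of the Gaussian row sums. It is also within $C\eta$ of such a function $R'$ of the Gaussian column sums.

The row sums and column sums are conditionally independent given $G$. Thus $\mathbb E|R-\mathbb E[R'\mid G]|\le\mathbb E|R-R'|\le C\eta$. Since $\mathbb Ef=0$, centring and rescaling $\mathbb E[R'\mid G]$ yields $\varphi:\mathbb R\to[-1,1]$ with
$$\mathbb E\varphi(G)=0,\qquad\mathbb E|f-\varphi(G)|\le C\eta .$$
By Lemma 3.1 (i), $\mathbb E[\varphi(G)^2]\ge1-C\eta$. In particular $G$ is nondegenerate.

*Step 2.* Let $\theta:=\lceil\eta r\rceil/r\in[\eta,2\eta]$. Redraw the first $\theta r$ rows, together with their normal variables, to obtain $(q',G')$. The correlation of $G$ and $G'$ is $1-\theta$. Since $|a-b|\ge(a-b)^2/2$ on $[-1,1]$ and $\arccos(1-\theta)\ge\sqrt{2\theta}$, Borell's inequality gives
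$$\mathbb E|f(q)-f(q')|\ge\tfrac2\pi\sqrt{2\theta}-C\eta .$$
On the other hand, Lemmas 3.1 (iii) and 3.2 (iii) give
$$\mathbb E|f(q)-f(q')|\le\mathbb E|G-G'|+C\eta\le\sqrt{2/\pi}\sqrt{2\theta v}+C\eta .$$
Hence $\sqrt v\ge\sqrt{2/\pi}-C\sqrt\eta$.

*Step 3.* By (2.1) and (4.1),
$$\mathbb E\big[|U_w|-AU_w\big]\le\sqrt{2v/\pi}-v+C\eta\le C\sqrt\eta .$$
The variance of $G$ is at least $1/4$, so $\mathbb P(|U_w|\le h)\le C(h+\eta/h)$ for $h>0$. Markov's inequality yields $\mathrm{err}_k(w)\le C(h+\sqrt\eta/h)$. Taking $h=\eta^{1/4}$ proves the theorem with $\gamma=1/888$. $\square$

**Remark 4.1** *The exponent is not optimized. By (2.1), $\tau\le\frac12\sup|w|$, so $\tau$ is small when no single outcome appreciably changes the probability of being chosen. The next section removes every condition on $\tau$ and $k$.*

## 5 Stability under arbitrary contamination

### 5.1 A separation lemma

Let $\nu$ be a finite Borel measure on $[-1,1]$, and let $\nu^*:=\sum_{j\ge0}\nu^j$, regarded as a measure on finite multisets. Let $\ell$ be either Lebesgue measure on $\mathbb R$ or the unit mass at $0$.

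A *profile* is $X=(g,N;g',N')$, where $g,g'$ are real numbers and $N,N'$ are finite multisets in $[-1,1]$. Profiles are added componentwise. The mirror $\bar X$ interchanges the two sides, and $X+a$ denotes $X$ with the point $a$ added to $N$. Null sets refer to $\mu:=\ell\otimes\nu^*\otimes\ell\otimes\nu^*$ for profiles and to $\nu$ for points.

**Lemma 5.1** *Let $\varphi$ be a measurable $[-1,1]$-valued function of profiles with $\varphi(\bar X)=-\varphi(X)$. Assume:*

*(a) $\varphi$ is Lipschitz in $(g,g')$, uniformly in $(N,N')$;*

*(b) there is a bounded Borel function $e$ such that $\varphi(X+a)\le\varphi(X+a')$ for almost every $(X,a,a')$ with $e(a)\le e(a')$;*

*(c) for every $M\ge2$ there is a measurable set $\mathcal A_M$, disjoint from its mirror, which contains $X_1+\dots+X_M$ for almost every tuple with $\varphi(X_i)>0.9$ for all $i$.*

*Then for every probability measure $R\ll\mu$ and every $\eta>0$, there are $\lambda\in\mathbb R$ and a bounded Borel function $h$ such that*
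$$L(X):=\lambda(g-g')+\sum_{a\in N}h(a)-\sum_{a\in N'}h(a)$$
*satisfies $R(\varphi>0.95,\ L\le0)\le\eta$.*

**Proof.** We treat Lebesgue measure. For the unit mass, omit the coordinates $g,g'$ and take $\lambda=0$.

*Step 1: discretization.* Choose $B$ such that $|g|,|g'|,|N|,|N'|\le B$ outside a set of $R$-measure at most $\eta/2$. Choose $\omega\in(0,1)$ so that $\varphi$ changes by at most $0.01$ when $g$ and $g'$ each move by at most $2\omega$.

For $\eta'>0$, divide the range of $e$ into finitely many consecutive intervals, each of which is a single point or has a preimage of $\nu$-mass at most $\eta'$. Call the preimages of positive mass *classes*, and call products of classes *cells*.

Fix $g,g'$ and the sizes $j,j'$ of $N,N'$. Give a point $a$ the score $e(a)$ if it is in $N$ and $-e(a)$ if it is in $N'$. For $s\in\mathbb R^{j+j'}$, let $\psi(s)$ be the essential supremum of $\varphi$ over the tuples whose score vector is at most $s$, with $\psi(s)=-1$ if these tuples form a null set. The function $\psi$ is increasing.

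On a cell, $\varphi$ is almost everywhere at most the value of $\psi$ at the upper corner of the score intervals. By (b) and antisymmetry, applied one coordinate at a time, it is almost everywhere at least the value at the lower corner. Pass from one corner to the other one coordinate at a time. In each coordinate, single-point intervals contribute nothing, and the increments over the other intervals sum to at most $2$. Thus the difference between the two corner values has integral at most
$$2\eta'(j+j')\,\nu([-1,1])^{j+j'-1}. \tag{5.1}$$

The *type* of a profile consists of $n=\lfloor g/\omega\rfloor$, $n'=\lfloor g'/\omega\rfloor$ and the numbers of points of $N$ and of $N'$ in each class. Consider the finitely many types with $|n|,|n'|\le B/\omega+2$ and $|N|,|N'|\le B$. Call such a type *good* if $\varphi>0.9$ almost everywhere on it.

Apply (5.1) at the finitely many grid points $(n\omega,n'\omega)$. Since $R\ll\mu$, we can choose $\eta'$ so that, outside a further set of $R$-measure at most $\eta/2$, the corner values for the grid point and cell of $X$ differ by at most $0.02$. For almost every remaining $X$ with $\varphi(X)>0.95$, the type of $X$ is good, and so are the two types obtained by replacing $n$ with $n\pm1$.

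*Step 2: separation.* Assign to a type the integer vector $d$ consisting of $d_0=n-n'$ and the differences between the class counts of $N$ and $N'$. Suppose the vectors of some good types, with repetitions, sum to zero. By doubling the list if necessary, we may assume that there are $M\ge2$ of them.

Draw $X_i$ independently from $\mu$ conditioned on these types. The two multisets of $\sum X_i$ contain the same number of independent points from each class. The two real coordinates have densities which are positive on the same interval and vanish off it. All four components are independent. So the law of $\sum X_i$ is equivalent to the law of its mirror, which contradicts (c).

By Gordan's theorem of the alternative, there is a vector $\pi$ with $\langle\pi,d\rangle>0$ for all good types. Put $\lambda:=\pi_0/\omega$, and let $h$ equal the corresponding coordinate of $\pi$ on each class and zero elsewhere. For the profiles at the end of Step 1, $(g-g')/\omega$ is within $1$ of $n-n'$. Hence $L(X)$ is a convex combination of two positive numbers. $\square$

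### 5.2 The stability theorem

**Theorem 5.1 (Stability of the expected utility theorem)** *For every $\delta>0$ there are $\epsilon_0>0$ and a positive integer $K$ such that the following holds for every $(S,\sigma)$, every $k\ge1$ and every response rule. If*
$$\epsilon(k,jk)\le\epsilon_0\quad\text{for all integers }1\le j\le\max\{1,K/k\},$$
*then $\mathrm{dist}_k\le\delta$. In particular, for $k\ge K$ the condition $\epsilon(k,k)\le\epsilon_0$ suffices.*

**Proof.** Suppose the assertion fails for some $\delta$. For each $n$, take a counterexample with $\epsilon_0=1/n$ and $K=n$. Denote its size by $k_n$, its rule at that size by $f_n$, and its win-rate utility by $w_n$. We pass to subsequences freely, so we may assume that $k_n$ is constant or tends to infinity. Fix $\eta\in(0,\delta/7)$.

In both cases we construct a statistic $V_n$ of the question which converges in distribution to some $V$, and for which
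$$\inf_\Phi\ \limsup_{n\to\infty}\mathbb E|f_n-\Phi(V_n)|=0, \tag{5.2}$$
where $\Phi$ ranges over continuous $[-1,1]$-valued functions. For a minimizing sequence, the variables $\Phi(V)$ are then Cauchy in $L^1$. Denote their limit by $F(V)$.

Approximation by $\Phi$ gives the following *transfer principle*. Let $q^1,\dots,q^l$ be possibly dependent random questions, and let $Y_n$ be real random variables. If $(V_n(q^1),\dots,V_n(q^l),Y_n)\Rightarrow(V^1,\dots,V^l,Y)$, then
$$(f_n(q^1),\dots,f_n(q^l),Y_n)\Rightarrow(F(V^1),\dots,F(V^l),Y).$$
In particular $|F(V)|=1$ almost surely, by Lemma 3.1 (i). We choose a Borel version of $F$ which changes sign under the mirror.

**Case 1: $k_n=k$ is constant.** We may assume that the law of $w_n$ converges weakly to a measure $\nu$. Let $V_n\in[-1,1]^{2k}$ list the win rates of the outcomes.

Take a grid of mesh $\omega$ which avoids the atoms of $\nu$. Redraw each outcome conditionally on the grid interval of its win rate. By Lemma 3.1 (iii), applied to single positions, this changes $f_n$ by at most $2k\omega+o(1)$ in mean. So $f_n$ is within this distance of a function of the grid cell of $V_n$. Along a subsequence these functions converge on every cell, and their limit can be approximated by a continuous function. Letting $\omega\to0$ and diagonalizing gives (5.2).

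The function $F$ is symmetric within each lottery. Let $\ell$ be the unit mass, and put $\varphi:=F$ if $|N|=|N'|=k$ and $\varphi:=0$ otherwise. By Lemma 3.1 (ii) and the transfer principle, $F(a,\cdot)-F(a',\cdot)$ has one sign almost everywhere, for almost every $(a,a')$. This is condition (b) with $e(a):=\mathbb EF(a,\cdot)$.

For (c), take $M$ independent random questions. The probability that all $M$ answers agree and differ from the answer to the concatenation is at most $\sum_{j<M}\epsilon(k,jk)$, which tends to zero. Let $s_n^\pm$ be the average of $\prod_i(1\pm f_n(q^i))/2$ over all permutations of the two concatenated lotteries. Since $c_{Mk}$ is invariant under these permutations, the same probability equals
$$\mathbb E\big[s_n^+(1-c_{Mk})/2+s_n^-(1+c_{Mk})/2\big]\ge\mathbb E\min\{s_n^+,s_n^-\}.$$
Hence the corresponding averages $s^\pm$ of $F$ satisfy $\min\{s^+,s^-\}=0$ almost everywhere. Condition (c) holds with $\mathcal A_M:=\{s^+>s^-\}$.

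Lemma 5.1 and the mirror symmetry give $h$ with $\mathbb P(FL\le0)\le2\eta$. By approximation in $L^1(\nu)$, there is a continuous $h$ with $\mathbb P(FL\le0)\le3\eta$. The transfer principle and the portmanteau theorem yield $\limsup_n\mathrm{err}_k(h\circ w_n)\le3\eta<\delta$, a contradiction.

**Case 2: $k_n\to\infty$.**

*Step 1: the limit.* By (2.1), the measures $\Lambda_n(da):=k_na^2\,\mathbb P(w_n\in da)$ on $[-1,1]$ have mass at most $1/2$. We may assume $\Lambda_n\Rightarrow\Lambda$. Put $\Lambda_0:=\Lambda(\{0\})$, and let $\nu_0(da):=a^{-2}\Lambda(da)$ on $\{a\ne0\}$.

Let $h\in C^2[-1,1]$ with $h(0)=0$. The function $(e^{\mathrm ih(a)}-1-\mathrm ih'(0)a)/a^2$ extends continuously to $0$. Since $\mathbb Ew_n=0$, for $b_n/k_n\to\theta$ we have
$$\mathbb E\exp\Big(\mathrm i\sum_{j\le b_n}h(w_n(x_j))\Big)\longrightarrow\exp\Big(\theta\int\frac{e^{\mathrm ih(a)}-1-\mathrm ih'(0)a}{a^2}\,\Lambda(da)\Big). \tag{5.3}$$
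For $\theta=1$, the right hand side equals $\mathbb Ee^{\mathrm iZ(h)}$, where
$$Z(h):=h'(0)\Big(G+\int a\,d(\Pi-\nu_0)\Big)+\tfrac12h''(0)\Lambda_0+\sum_{a\in\Pi}\big(h(a)-h'(0)a\big). \tag{5.4}$$
Here $G\sim N(0,\Lambda_0)$, and $\Pi$ is an independent Poisson process with intensity $\nu_0$. For general $\theta$, multiply $\Lambda_0$ and $\nu_0$ by $\theta$. By linearity in $h$, (5.3) gives joint convergence in distribution for any finite family of such functions. The second lottery gives independent copies $Z',G',\Pi'$.

Let $V_n\in\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}$ consist of the power sums $\sum_jw_n(x_j)^l$ and $\sum_jw_n(y_j)^l$, $l\ge1$. For a block of relative size tending to $\theta$, this statistic has a limit law $P_\theta$. These laws are mirror invariant and satisfy $P_\theta*P_{\theta'}=P_{\theta+\theta'}$.

*Step 2: proof of (5.2).* Fix $m$, and take $r=m^2$ blocks of size $\lfloor k_n/r\rfloor$. The vectors $Y_n:=(U_{w_n}(t_i))_{i\le r}$ converge in distribution to some $Y$. Apply Proposition 3.1 with a grid whose boundaries are null for $Y$. Along a subsequence, which we take to work for every $m$, the conditional expectations converge on each grid cell. Thus there is a bounded function $\Psi$, constant on cells, with
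$$\limsup_n\mathbb E|f_n-\Psi(Y_n)|\le Cm^{-1/6}.$$

Each coordinate of $Y_n$ is a sum of independent centred terms bounded by $1$, with total variance at most $1$. Its exponential moments are therefore bounded uniformly in $n$. It follows that polynomials are dense in $L^1$ of the law of $Y$, and that every polynomial in $Y_n$ is uniformly integrable. We may thus take $\Psi$ to be a polynomial, after enlarging $C$.

Now average over all permutations of the two lotteries. This fixes $f_n$ and does not increase the error. It turns $\Psi(Y_n)$ into a polynomial in finitely many power sums, with convergent coefficients. To see this, expand each monomial into sums over distinct positions in prescribed blocks. Averaging replaces such a sum by the sum over all distinct positions, multiplied by the probability that random distinct positions lie in those blocks. This probability converges, and the sum over all distinct positions is a fixed polynomial in the power sums.

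Truncate the polynomial to $[-1,1]$, and use tightness of $V_n$ to replace its coefficients by their limits. Letting $m\to\infty$ proves (5.2).

*Step 3: ordered sections.* Fix $\theta\in(0,1)$. Lemma 3.1 (ii) and the transfer principle show that, for independent $T,T'\sim P_\theta$, the sections $F(T+\cdot)$ and $F(T'+\cdot)$ are almost surely comparable in the pointwise order of $L^1(P_{1-\theta})$. This space is separable, and the comparable pairs form a closed set. Hence any two elements of the support of the law of the section are comparable. We obtain a set $\mathcal T_\theta$ of full $P_\theta$-measure such that
$$\text{the sections }F(T+\cdot),\ T\in\mathcal T_\theta,\text{ are pairwise comparable }P_{1-\theta}\text{-a.e.} \tag{5.5}$$

*Step 4: truncation.* Write $G=B(\Lambda_0)$ for a Brownian motion $B$. For $\iota\in(0,1)$, let $g:=B((1-\iota)\Lambda_0)$, and let $N$ consist of the points of $\Pi$ with $|a|>\iota$. Doing the same on the second side defines a random profile $X$. Let $\nu$ be the restriction of $\nu_0$ to $\{|a|>\iota\}$. Let $\ell$ be Lebesgue measure if $\Lambda_0>0$ and the unit mass otherwise. The law $R$ of $X$ is then equivalent to $\mu$.

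Let $\mathsf p$ be the additive map which sends each side $(g,N)$ to $(g+\sum_Na,\sum_Na^2,\sum_Na^3,\dots)$. By (5.4),
$$V=\mathsf p(X)+\zeta,$$
where $\zeta$ is independent of $X$ and has a mirror invariant law. In the same way, $P_\theta$ is the law of $\mathsf p(X_\theta)+\zeta_\theta$. The law of $X_\theta$ is equivalent to $\mu$, and the laws of $\zeta_\theta$ form a convolution semigroup. The law of $\zeta_\theta$ is absolutely continuous with respect to $P_\theta$. Indeed, $X_\theta$ has no points with positive probability, and if $\Lambda_0>0$ then $\zeta_\theta$ contains an independent nondegenerate normal summand in the first coordinate of each side.

Define $\varphi(X):=\mathbb E_\zeta F(\mathsf p(X)+\zeta)$. By martingale convergence as $\iota\downarrow0$, we can fix $\iota$ with
$$\mathbb P\big(|F(V)-\varphi(X)|\ge0.05\big)\le\eta. \tag{5.6}$$

*Step 5: the conditions of Lemma 5.1.* The function $\varphi$ changes sign under the mirror. The normal summands of $\zeta$ give (a), which is not needed when $\Lambda_0=0$.

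For (b), let $\mathsf p(a)$ be the image of the profile consisting of the single point $a$ on the first side, and let $e(a):=\mathbb EF(\mathsf p(a)+V)$. Put
$$\Delta:=F(\mathsf p(a)+V)-F(\mathsf p(a')+V).$$
Write $V$ as the sum of $M$ independent variables with law $P_{1/M}$, and let $T$ be the first. Adding a $\nu$-distributed point to $X_{1/M}$ preserves absolute continuity with respect to $\mu$. So for almost every $a$, we have $\mathsf p(a)+T\in\mathcal T_{1/M}$ almost surely, for every $M\ge2$. By (5.5), for almost every $(a,a')$,
$$\mathbb P(\Delta>0\mid T)\,\mathbb P(\Delta<0\mid T)=0\quad\text{a.s.}$$
Each factor has variance at most $1/M$, by Lemma 3.2 (ii). Letting $M\to\infty$ gives $\mathbb P(\Delta>0)\mathbb P(\Delta<0)=0$. Thus $e(a)\le e(a')$ implies $\Delta\le0$ almost surely. Integrating out $\zeta$ gives (b).

For (c), take $\mathcal A_M:=\{\varphi>0\}$ and $\theta:=1/M$. Let $(X_i,\zeta^i)$, $i\le M$, be independent copies of $(X_\theta,\zeta_\theta)$. Put
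$$T_i:=\mathsf p(X_i)+\zeta^i,\qquad D_i:=\mathbb E\Big[F\Big(\mathsf p(X_i)+\sum_j\zeta^j\Big)\ \Big|\ X_i,\zeta^i\Big].$$
Given $X_1,\dots,X_M$, the variable $D_i$ has mean $\varphi(X_i)$ and variance at most $(1-\varphi(X_i)^2)/M$. If $\varphi(X_i)>0.9$ for all $i$, Chebyshev's inequality gives
$$\mathbb P(\text{some }D_i\le0\mid X_1,\dots,X_M)\le0.19/0.81<1/4. \tag{5.7}$$

Under the law of $\zeta_{1-\theta}$, the sections at $T_i$ and $\bar T_i$ have means $D_i$ and $-D_i$. This law is absolutely continuous with respect to $P_{1-\theta}$. So if $D_i>0$, then (5.5) forces $F(T_i+\cdot)\ge F(\bar T_i+\cdot)$ almost everywhere with respect to $P_{1-\theta}$.

Replace $T_1,\dots,T_M$ by their mirrors one at a time. At step $i$, the sum of the other terms is independent of $(X_i,\zeta^i)$ and has law $P_{1-\theta}$. Hence, almost surely on the event that all $D_i>0$,
$$F\Big(\sum_iT_i\Big)\ge F\Big(\sum_i\bar T_i\Big)=-F\Big(\sum_iT_i\Big),$$
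so that $F(\sum_iT_i)=1$. With (5.7), this gives $\varphi(\sum_iX_i)\ge1/2$ for almost every tuple in question, and (c) follows.

*Step 6: the utility function.* Lemma 5.1, the mirror symmetry and (5.6) give $\lambda$ and $h$ with $\mathbb P(F(V)L(X)\le0)\le3\eta$.

Let $L^*$ be $L$ with $g-g'$ replaced by $(1-\iota)(G-G')$. Both $F(V)$ and $L^*$ are functions of $(G,G',\Pi,\Pi')$, whereas $L-L^*$ is symmetric and independent of these variables. Therefore $\mathbb P(F(V)L^*\le0)\le6\eta$.

Let $\chi$ be a smooth cutoff which equals $1$ near $0$ and vanishes outside $[-1,1]$. Let $h_j$ be smooth functions which vanish near $0$ and converge to $h\mathbb 1_{\{|a|>\iota\}}$ in $L^1(\nu_0)$. Put
$$\tilde h_j(a):=\lambda(1-\iota)\,a\chi(ja)+h_j(a).$$
By (5.4), $Z(\tilde h_j)-Z'(\tilde h_j)\to L^*$ in probability. Indeed, the deterministic terms cancel between the two sides, and the jumps contributed by the first summand have variance $O(\Lambda(0<|a|\le1/j))$, which tends to zero. For some $j$ we thus have
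$$\mathbb P\big(F(V)(Z(\tilde h_j)-Z'(\tilde h_j))\le0\big)\le7\eta .$$
By (5.3), the transfer principle and the portmanteau theorem, $\limsup_n\mathrm{err}_{k_n}(\tilde h_j\circ w_n)\le7\eta<\delta$. This contradiction completes the proof. $\square$

**Corollary 5.1** *For every $\delta>0$ there is a nonadaptive random questionnaire, whose length depends only on $\delta$, with the following properties. It rejects every response rule with $\mathrm{dist}_k>\delta$ with probability at least $0.95$. It almost surely accepts every expected utility maximizer for whom ties have probability zero.*

**Proof.** Repeat each test of Theorem 5.1 independently $\lceil3/\epsilon_0\rceil$ times, and reject at any violation. If some residual exceeds $\epsilon_0$, the acceptance probability is at most $e^{-3}$. The last assertion follows from additivity of $U_u$. $\square$

**Remark 5.1** *(i) The utility function may depend on $\sigma$ and $k$. For large $k$ the lotteries are samples close to $\sigma$, so it is a local utility in the spirit of Machina (1982). Section 6 relates the win-rate utility to more distant lotteries.*

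*(ii) Suppose that $S$ is an interval, $\sigma$ is atomless, and $c_k$ is increasing in each $x_i$. Then the infimum defining $\mathrm{dist}_k$ may be restricted to increasing $u$, as PRO models require. Indeed,*
$$1-\mathrm{err}_k(u)=\mathbb E\big[(1+c_k)\mathbb 1_{\{U_u>0\}}\big].$$
*Replace $u$ by its increasing rearrangement under $\sigma$, one position at a time. Each replacement makes the two factors comonotone in that coordinate and preserves their conditional laws. So the expectation does not decrease.*

### 5.3 Limits of the error bound

The following construction is locally consistent but globally inconsistent, in the tradition of Kraft et al. (1959).

**Proposition 5.1** *For all $k\ge2$ and $n\ge5$ there are an outcome space and a response rule with*
$$\mathrm{dist}_k\ge\frac1{240\,n^8},\qquad\epsilon(k,jk)\le\frac{(2j+2)^n}{n!}\quad\text{for all }j\ge1.$$
*Moreover, $\epsilon(k,jk)=0$ whenever $2(j+1)k<n$.*

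**Proof.** Let $E$ be the set of $2n^2$ edges of the $n\times n$ torus grid, oriented along the axes. An outcome consists of a label in $E\cup\{*\}$ and an independent uniform mark in $[0,1]$. Each edge label has probability $1/(2n^2k)$. For a question, let $z\in\mathbb Z^E$ be the difference between the edge counts of the two lotteries, and let $s$ be the difference between their total marks.

Let $\partial z$ be the vector of net inflows of $z$ at the vertices. Suppose $\partial z=0$ and $\|z\|_1<n$. Then $z$ splits into simple closed paths of total length less than $n$. Each lifts to a closed path in the plane, where a lattice path of length $l$ encloses at most $l^2/16$ squares. Thus $z=\sum_Fa_Fz_F$ with integers $a_F$ satisfying $|\sum_Fa_F|\le n^2/16$, where $z_F$ is the counterclockwise boundary of the face $F$.

The coefficients $a_F$ are unique up to a common integer, so $\sum_Fa_F$ is unique modulo $n^2$. Call its value in $[-n^2/16,n^2/16]$ the *area* of $z$. Give every other $z$ area zero. The response rule is the sign of the first nonzero entry of $(\partial z,\mathrm{area}(z),s)$.

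If $\|z\|_1+\|z'\|_1<n$ and $\partial z=\partial z'=0$, then the areas add, because they add modulo $n^2$ and the discrepancy is at most $3n^2/16$. The other entries always add. A violation therefore requires at least $n$ edge labels among the $2(j+1)k$ outcomes of the test. Each outcome has an edge label with probability $1/k$, which gives both assertions about the residual.

For a face $F$, consider the event that $z=z_F$ and exactly four edge labels occur. These events are disjoint, and each has probability
$$\Big(\frac{(1-1/k)^{k-1}}{4n^4}\Big)^2\ge\frac1{120\,n^8}.$$
On this event the answer is $1$. Fix $u$, give each edge $e$ an independent uniform mark $\xi_e$, and put $Y_F:=\sum_ez_F(e)u(e,\xi_e)$. Conditionally on the event, $U_u$ is distributed as $Y_F$ plus an independent symmetric variable. Since $\sum_FY_F=0$, we have $\sum_F\mathbb P(Y_F\le0)\ge1$. Hence $\mathrm{err}_k(u)\ge1/(240n^8)$. $\square$

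Taking $k$ large shows that no bound of the form $\mathrm{dist}_k\le C(\epsilon(k,k)+1/k)^\gamma$ holds. Thus $\tau$ cannot be removed from Theorem 4.1. Taking $k=2$ shows that $K$ in Theorem 5.1 must tend to infinity as $\delta\to0$.

## 6 Extension to general moment-type conditions

A PRO questionnaire may compare any two distributions $P$ and $Q$. Following Guo and Xu (2021, Section 5), we let the decision maker see samples. Let $t=(x,y)$ with independent $x\sim P^b$ and $y\sim Q^b$, and let $z$ be an independent random question of size $k-b$. Put
$$\kappa:=\mathbb P(A(t)=-1)+\mathbb P\big(A(t)=A(z)\ne A(t\oplus z)\big).$$
Thus $\kappa$ is small when the sample from $P$ is usually chosen and independence usually holds for this comparison. Write $\chi^2(P):=\mathbb E_\sigma[(dP/d\sigma-1)^2]$.

**Proposition 6.1** *There are absolute constants $\epsilon_1>0$, $k_1$ and $C$ with the following property. If $\epsilon(k,k)\le\epsilon_1$ and $k\ge k_1$, then $v>0$, and the unit-variance utility function $u:=w/\|w\|_{L^2(\sigma)}$ satisfies*
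$$\mathbb E_Q[u]-\mathbb E_P[u]\le C\Big(\frac{\kappa\sqrt k}{b}+\frac{Bb}{\sqrt k}\Big) \tag{6.1}$$
*whenever $P,Q\ll\sigma$, $\chi^2(P),\chi^2(Q)\le B$, $1\le b<k$ and $2b^2B\le k$.*

**Proof.** Choose $m$, and then $\epsilon_1$ and $k_1$, so that $\mathbb E|f|\ge0.9$ and the bound (3.1) for blocks of size $\lfloor k/r\rfloor$ is at most $0.2$. Centre one grid interval at $0$. By Chebyshev's inequality, all $J_i$ equal this interval except with probability at most $4r^2v$. So $\mathbb E|f-a|\le0.2+8r^2v$ for some constant $a$. The law of $f$ is symmetric, so $\mathbb E|f-a|\ge\mathbb E|f|$. Hence $v$ is bounded below by a positive absolute constant.

Since $\mathbb EA(z)=0$,
$$\mathbb Ef(t\oplus z)\ge-2\,\mathbb P\big(A(z)=1,\ A(t\oplus z)=-1\big)\ge-2\kappa .$$
Expand $f$ into its Hoeffding components, as in the appendix. The components of order one contribute $b(\mathbb E_P[w]-\mathbb E_Q[w])$. By (A.1) and the Cauchy–Schwarz inequality, the higher orders contribute at most
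$$\Big(\sum_{s\ge2}\Big(\frac bk\Big)^s\binom{2b}{s}B^s\Big)^{1/2}\le\Big(\sum_{s\ge2}\frac{(2b^2B/k)^s}{s!}\Big)^{1/2}\le\frac{2b^2B}k$$
in absolute value. Thus $\mathbb E_Q[w]-\mathbb E_P[w]\le2\kappa/b+2bB/k$. Multiplying by $\sqrt{2k/v}$ gives (6.1). $\square$

Inequality (6.1) is the moment-type condition for "$P$ is preferred to $Q$" with an explicit slack. One function $u$ satisfies all such conditions simultaneously. The slack depends neither on the number of conditions nor on a Slater constant.

## 7 Conclusion

For random equiprobable lotteries, strong independence is stable under contamination: if it rarely fails, one utility function predicts most answers. This holds uniformly over outcome spaces, sampling distributions and lottery sizes. The premise of a PRO model can therefore be tested on such lotteries with a number of questions that depends only on the desired accuracy.

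The results do not yet give practical questionnaire lengths. The proof of Theorem 5.1 uses compactness, and the exponent in Theorem 4.1 is small. Proposition 5.1 shows that $\epsilon_0$ must decay faster than every power of $\delta$. Its exact order and the best exponent in Theorem 4.1 remain open.

## Appendix A: Proofs

**Proof of Lemma 3.2.** By Burkholder (1966), $\|\sum d_i\|_p$ and $\|(\sum d_i^2)^{1/2}\|_p$ agree up to constant factors for martingale differences. Since $p\le2$, Minkowski's inequality and the subadditivity of $a\mapsto a^{p/2}$ give
$$C^{-1}\Big(\sum_i\|d_i\|_p^2\Big)^{1/2}\le\Big\|\sum_id_i\Big\|_p\le C\Big(\sum_i\|d_i\|_p^p\Big)^{1/p}.$$
The right inequality is (i).

For (ii), let $d_i:=\mathbb E[h\mid Y_1,\dots,Y_i]-\mathbb E[h\mid Y_1,\dots,Y_{i-1}]$. Then $\mathbb E[d_i\mid Y_i]$ has the law of $h_1$, so $d_i$ is at least as large as $h_1$ in both $L^2$ and $L^p$. Orthogonality gives the variance bound, and the left inequality above gives the $L^p$ bound.

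For (iii), write the orthogonal Hoeffding decomposition $f=\sum_If_I$ over sets $I$ of positions. Here $f_\emptyset=0$, and $D(t)$ is the sum over the sets contained in the block. By symmetry, $\|f_I\|_2$ depends only on the numbers $s_1,s_2$ of positions of $I$ in the two lotteries. The fraction of such sets contained in the block is
$$\binom b{s_1}\binom b{s_2}\Big/\Big[\binom k{s_1}\binom k{s_2}\Big]\le(b/k)^{s_1+s_2}.$$
Therefore
$$\sum_{I\subset\text{block},\ |I|=s}\|f_I\|_2^2\le(b/k)^s\sum_{|I|=s}\|f_I\|_2^2. \tag{A.1}$$
Since $\|f\|_2\le1$ and the first-order part of $D(t)$ is $U_w(t)$, summing over $s\ge1$ and over $s\ge2$ gives the two bounds. $\square$
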